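# THE ERROR EXPONENT OF GAIN-CONSTRAINED NONLINEAR FILTERS IN NOISY ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vector $\theta$ is estimated from $y=F(\mathbf H\theta+\eta)+w$, where $\theta$, $\eta$, and $w$ are independent and Gaussian, $\mathbf H$ has rank $r$, and $F$ has $m$ outputs. Hager and Luo studied the best linear filter $F(z)=\mathbf Pz$ with $\operatorname{tr}(\mathbf{PP}^*)\le P$. Here $F$ may be nonlinear, and the same bound is imposed on its mean squared Jacobian. When $m<r$, the part of the error caused by filtering and transmission is bounded away from zero for linear filters. For the best nonlinear filters it has order $P^{-\alpha}$ as $P\to\infty$, up to a power of $\log P$, where $\alpha=m(r-1)/(r^2-m)$ for real data. For complex data, $m$ and $r$ are doubled. This exponent is strictly smaller than the rate-distortion exponent $m/r$. When $m\ge r$, and $p<r$ outputs have noise variance $1$ while the others have variance $\omega\ge2$, the best linear filter at large power loses a factor $\omega^\alpha$, up to a power of $\log\omega$, with $p$ in place of $m$. In contrast, a linear filter is exactly optimal at every power if the smallest noise eigenvalue has multiplicity at least $r$.

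**Key words.** Bayesian estimation, mean-square error, nonlinear filter, dimension reduction, Dirichlet energy, thick embedding

**AMS subject classifications.** 60G35, 93E10, 94A15

## 1. Introduction

Consider the model

$$y=F(z)+w,\qquad z=\mathbf H\theta+\eta, \tag{1.1}$$

over $\mathbb F=\mathbb R$ or $\mathbb C$. The known matrix $\mathbf H\in\mathbb F^{n\times l}$ has rank $r\ge1$. The vectors $\theta$, $\eta$, and $w$ are independent, zero-mean, and Gaussian (circularly symmetric if $\mathbb F=\mathbb C$), with positive definite covariances $\mathbf C_\theta$, $\mathbf C_\eta$, and $\mathbf C_w$. The filter $F:\mathbb F^n\to\mathbb F^m$ is designed so that $\theta$ can be estimated accurately from $y$.

Hager and Luo [6] take $F(z)=\mathbf Pz$ and require $\operatorname{tr}(\mathbf{PP}^*)\le P$. In their sensor fusion application, the filter may reduce the dimension of the data, and the constraint limits amplifier gain. A gain constraint also makes sense for a nonlinear filter. Let $\nu=1$ for real data and $\nu=2$ for complex data. For a locally Lipschitz $F$ with real Jacobian $DF$, we require

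$$\nu^{-1}\,\mathbf E\|DF(z)\|^2\le P, \tag{1.2}$$

where the norm is the Frobenius norm. For a linear filter, the left side is $\operatorname{tr}(\mathbf{PP}^*)$, and we continue to call it the power. We ask how much the error can be reduced by a nonlinear filter with the same budget.

Let $\mathbf R=\mathbf{HC}_\theta\mathbf H^*+\mathbf C_\eta$ and $\mathbf B=\mathbf C_\theta\mathbf H^*\mathbf R^{-1}$, so that $\mathbf Bz=\mathbf E(\theta\mid z)$. Every estimator $g$ satisfies

$$\mathbf E\|\theta-g(y)\|^2=\mathbf E\|\theta-\mathbf Bz\|^2+\mathbf E\|\mathbf Bz-g(y)\|^2 .$$

Only the last term depends on the design. Let $\Delta(P)$ be its infimum over Borel $g$ and over $F$ satisfying (1.2), and let $\Delta_{\rm lin}(P)$ be the infimum when $F$ is linear. The optimal value of problem (1.3) in [6] is $\mathbf E\|\theta-\mathbf Bz\|^2+\Delta_{\rm lin}(P)$.

Our main results concern two cases:

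* **(I)** $m<r$. Here we set $k=\nu m$.
* **(II)** $m\ge r$, and $\mathbf C_w$ has the eigenvalue $1$ with multiplicity $p$, where $1\le p<r$, while its other eigenvalues equal $\omega\ge2$. Here we set $k=\nu p$.

In both cases, let $d=\nu r$ and

$$\alpha=\frac{k(d-1)}{d^2-k}. \tag{1.3}$$

In case (I), $\Delta_{\rm lin}$ is bounded away from zero, while $\Delta(P)=P^{-\alpha+o(1)}$ as $P\to\infty$ (Theorem 6.1). For example, if two signal components are sent through one output, the exponent is $1/3$ for real data and $3/7$ for complex data. In case (II), both errors have order $1/P$, but for large $P$ their ratio is $\omega^\alpha$, up to a power of $\log\omega$ (Theorem 6.2). Thus the large-power design of [6, Thm. 5.1] can be improved by an arbitrarily large factor even without dimension reduction.

Linear filter design is treated in [5, 6, 13]. Nonlinear encoders have mostly been studied under a bound on the output energy $\mathbf E\|F(z)\|^2$; see [1, 3, 10, 12]. In that setting, case (I) has the rate-distortion exponent $k/d$, which is attained up to logarithms by quantizing the signal. By the Gaussian Poincaré inequality, (1.2) bounds the variance of the output, so this theory gives $\Delta(P)\ge cP^{-k/d}$. However, quantizers are discontinuous and do not satisfy (1.2). Shannon [10] noted that a faithful reduction of dimension requires discontinuities. The strict inequality $\alpha<k/d$ measures the cost of replacing them by transitions of finite gain.

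The functional in (1.2) is also the penalty used in contractive autoencoders [9]. Kvalheim and Sontag [8] show qualitatively that continuous encoders can avoid topological obstructions by failing on a small set, when the dimension of the data does not exceed that of the code. We know of no earlier determination of the error rate under (1.2).

Two ideas in our proofs come from the work of Kolmogorov and Barzdin [7] on thick embeddings of graphs, as extended by Gromov and Guth [4]. One is to count the wires that can cross a separating surface, and the other is to route edges along separated polygonal paths. The filter is assembled by projecting onto the one-dimensional skeleton of a grid, a device that goes back to [2].

Section 2 gives conditions under which linear filters cannot be improved. Section 3 proves the lower bound. Section 4 lays out a $d$-dimensional grid in $\mathbb R^k$, and section 5 converts the layout into a filter. The main theorems are in section 6.

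**Notation.** Vector norms are Euclidean unless marked otherwise, $\|\cdot\|_2$ is the $L^2$ norm on the unit cube, and $|S|$ is Lebesgue measure. The coordinate vectors are $e_j$, and $\mathbb Z_q=\mathbb Z/q\mathbb Z$. Positive constants $c$ and $C$ may change from line to line. They may depend on the dimensions, on $\mathbf H$, $\mathbf C_\theta$, and $\mathbf C_\eta$, and in case (I) on $\mathbf C_w$. They never depend on $P$, on $\omega$, or on the parameter $q$ of section 4.

## 2. Cases where a linear filter is optimal

For positive semidefinite $\mathbf Y$, define

$$\Phi(\mathbf Y)=\operatorname{tr}\big(\mathbf B(\mathbf R^{-1}+\mathbf Y)^{-1}\mathbf B^*\big).$$

For the filter $\mathbf Pz$, the minimum of $\mathbf E\|\mathbf Bz-g(y)\|^2$ is $\Phi(\mathbf P^*\mathbf C_w^{-1}\mathbf P)$. The next result rests on the van Trees inequality [11], whose short derivation is included.

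**THEOREM 2.1.** *Let $p$ be the multiplicity of the smallest eigenvalue $\omega_1$ of $\mathbf C_w$. If $p\ge r$, then $\Delta(P)=\Delta_{\rm lin}(P)$ for all $P>0$. If $p$ is at least the multiplicity of the largest eigenvalue of $\mathbf{HC}_\theta^2\mathbf H^*$, then equality holds for all sufficiently small $P$.*

*Proof.* Suppose first that the data are real. Given $F$ satisfying (1.2), put

$$\mathbf J=\mathbf E(DF^*\mathbf C_w^{-1}DF),\qquad s=\mathbf R^{-1}z-DF(z)^*\mathbf C_w^{-1}w .$$

Then $\operatorname{tr}\mathbf J\le P/\omega_1$, $\mathbf E(ss^*)=\mathbf R^{-1}+\mathbf J$, and $\mathbf E(zs^*)=\mathbf I$.

For bounded $g$, the function $G(u)=\mathbf Eg(u+w)$ has the bounded derivative $DG(u)=\mathbf E(g(u+w)w^*)\mathbf C_w^{-1}$. Gaussian integration by parts gives

$$\mathbf E\big(G(F(z))z^*\big)\mathbf R^{-1}=\mathbf E\big(DG(F(z))DF(z)\big),$$

which says that $\mathbf E(g(y)s^*)=0$. By truncation, this holds whenever $g(y)$ is square integrable. Hence $\mathbf E((\mathbf Bz-g(y))s^*)=\mathbf B$. Projecting the error onto the span of the components of $s$, we obtain

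$$\mathbf E\|\mathbf Bz-g(y)\|^2\ge\Phi(\mathbf J).$$

Let $\mathbf Y$ minimize $\Phi$ among positive semidefinite matrices of trace at most $P/\omega_1$. Then $\Delta(P)\ge\Phi(\mathbf Y)$. By the first-order optimality condition, the range of $\mathbf Y$ lies in the top eigenspace of

$$-\nabla\Phi(\mathbf Y)=(\mathbf R^{-1}+\mathbf Y)^{-1}\mathbf B^*\mathbf B(\mathbf R^{-1}+\mathbf Y)^{-1}.$$

This matrix has rank $r$ and tends to $\mathbf{HC}_\theta^2\mathbf H^*$ as $P\to0$. Under either hypothesis, therefore, $\mathbf Y=\mathbf S^*\mathbf S$ for a matrix $\mathbf S$ with $p$ rows. Let the columns of $\mathbf V$ be orthonormal eigenvectors of $\mathbf C_w$ for $\omega_1$. The matrix $\mathbf P=\sqrt{\omega_1}\,\mathbf{VS}$ is feasible and attains $\Phi(\mathbf Y)$.

For complex data, apply the argument to the underlying real spaces, where all ranks and multiplicities double. The function $\Phi$ is convex and invariant under conjugation by the complex structure. By averaging, $\mathbf Y$ can be chosen complex linear, and then so can $\mathbf P$. $\square$

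When $\mathbf C_\theta=\mathbf I$, the second hypothesis holds for every $\mathbf C_w$ if the largest singular value of $\mathbf H$ is simple.

## 3. Lower bound for the error

From now on, case (I) or (II) holds, so $1\le k<d$. An invertible real linear change of variables replaces $z$ by a standard normal vector $(x,x')$, where $x\in\mathbb R^d$ and $\mathbf Bz$ is an injective linear image of $x$. A linear change of the output then gives the *normalized problem* of estimating $x$ from

$$y_1=f_1(x,x')+w_1\in\mathbb R^k,\qquad y_2=f_2(x,x')+\sqrt\omega\,w_2\in\mathbb R^{k'}, \tag{3.1}$$

subject to $\mathbf E(\|Df_1\|^2+\|Df_2\|^2)\le P$. Here $w_1$ and $w_2$ are standard normal. In case (I), $y_2$ is absent, and in case (II), $k'\ge d-k$. These substitutions alter power and error only by constant factors.

Let $Q=[0,1]^d$. A *$j$-line* is a unit segment in $Q$ parallel to $e_j$. Sets of $j$-lines are measured by Lebesgue measure in the other $d-1$ coordinates. A *lattice cube* is a set $b+[0,1)^k$ with $b\in\mathbb Z^k$.

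**LEMMA 3.1.** *Put $\kappa=4^{-k-1}/(3d)$. Let $f:Q\to\mathbb R^k$ be Lipschitz, and let $\gamma:\mathbb R^k\to\mathbb R^d$ be constant on each lattice cube. Let $G\subset Q$ be a closed set such that, for each $j$, the $j$-lines not contained in $G$ have measure at most $\kappa$. Then*

$$\epsilon:=\Big(\int_G\|x-\gamma(f(x))\|^2dx\Big)^{1/2}\ge c\,(1+\|Df\|_2)^{-\alpha}.$$

*Proof.* Write $e(x)=\|x-\gamma(f(x))\|$ and

$$\mu(t)=\sup_{u}\big|\{x\in Q:\|f(x)-u\|_\infty\le t\}\big|.$$

Outside a set of measure at most $\kappa+1/9\le1/4$, we have $e\le3\epsilon$. A cube of radius $t\ge1$ meets at most $(4t)^k$ lattice cubes. Consequently,

$$\mu(t)\le\tfrac14+(4t)^k(6\epsilon)^d . \tag{3.2}$$

If $\mu(2)>1/2$, then $\epsilon\ge c$ and the lemma holds. Otherwise, let $t\ge2$ be the largest power of two with $\mu(t)\le1/2$. Since $\mu(2t)>1/2$, (3.2) shows that $\epsilon>0$ and

$$t\ge c\,\epsilon^{-d/k}. \tag{3.3}$$

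A cube of radius $2t$ is covered by $4^k$ cubes of radius $t/2$. Hence there is a point $u$ for which $\varphi(x)=\|f(x)-u\|_\infty$ satisfies

$$\tfrac12\,4^{-k}\le|\{\varphi<s\}|\le\tfrac12\qquad\text{for } t/2<s<t.$$

Fix such an $s$, and draw two independent uniform points from $Q$. With probability at least $4^{-k-1}=3d\kappa$, the first lies in $\{\varphi<s\}$ and the second does not. Pass from the first to the second by changing one coordinate at a time. Each intermediate point is uniform. By continuity, the lines on which $\varphi$ takes the value $s$ therefore have total measure at least $3d\kappa$, summed over the $d$ directions.

On the boundary of the cube with center $u$ and radius $s$, the function $\gamma$ takes at most $2k(4t)^{k-1}$ values. Define $\rho$ by

$$2k(4t)^{k-1}(2\rho)^{d-1}=\kappa .$$

Discard the lines that pass within $\rho$ of one of these values, and the lines not contained in $G$. Lines of total measure at least $d\kappa$ remain. Each contains a point of $E=\{x\in G:e(x)\ge\rho\}$ at which $\varphi=s$.

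The map that replaces $x_j$ by $\varphi(x)$ is Lipschitz and has Jacobian $\partial_j\varphi$. Integrating over $s$ and applying the area formula to these $d$ maps gives

$$\frac{d\kappa t}{2}\le\sum_{j=1}^d\int_E|\partial_j\varphi|\le\frac d\rho\int_Ge\,\|Df\|\le\frac{d\,\epsilon}{\rho}\|Df\|_2 .$$

Since $\rho=c\,t^{-(k-1)/(d-1)}$, it follows from (3.3) that

$$\|Df\|_2\ge c\,\epsilon^{-1}t^{\frac{d-k}{d-1}}\ge c\,\epsilon^{-1-\frac{d(d-k)}{k(d-1)}}=c\,\epsilon^{-1/\alpha}.\qquad\square$$

**LEMMA 3.2.** *In the normalized problem, every feasible filter and every estimator have mean-square error at least $cP^{-\alpha}$ in case (I) when $P\ge1$, and at least $c\,\omega^{1-\alpha}/P$ in case (II) when $P\ge\omega$.*

*Proof.* Let $\delta^2$ be the error, and divide $Q$ into $J^d$ equal subcubes. The density of $x$ is bounded below on $Q$. By Markov's inequality, we can fix $x'$ and one subcube on which the average of $\|D_xf_1\|^2+\|D_xf_2\|^2$ is at most $CP$ and the average error is at most $C\delta^2$. Rescale that subcube to $Q$, and project the rescaled estimator onto $Q$. Keeping the same names, we have

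$$\|Df_1\|_2+\|Df_2\|_2\le C\sqrt P/J,\qquad\int_Q\mathbf E_w\|x-g(y_1,y_2)\|^2dx\le CJ^2\delta^2 .$$

In case (I), take $J=1$ and $G=Q$. In case (II), take $J=\lceil C_0\sqrt{P/\omega}\,\rceil$. Let $h=f_2/\sqrt\omega$, let $\bar h$ be its mean on $Q$, and put $G=\{\|h-\bar h\|\le1\}$. On a $j$-line $\ell$,

$$\sup_\ell\|h-\bar h\|\le\int_\ell\big(\|h-\bar h\|+\|\partial_jh\|\big).$$

By the Poincaré inequality, the $j$-lines not contained in $G$ have measure at most $C\|Dh\|_2\le C/C_0$. Choose $C_0$ to make this at most $\kappa$.

On a lattice cube $U$, let $\gamma$ be the average of $g$ over the set where $y_1\in U$ and $y_2/\sqrt\omega\in\bar h+[0,1]^{k'}$. The second condition is omitted in case (I). If $x\in G$ and $f_1(x)\in U$, the conditional density of $(y_1,y_2/\sqrt\omega)$ is at least $c$ on this set. Jensen's inequality gives

$$\|x-\gamma(f_1(x))\|^2\le C\,\mathbf E_w\|x-g(y_1,y_2)\|^2\qquad(x\in G).$$

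Lemma 3.1 now yields $J\delta\ge c(1+\sqrt P/J)^{-\alpha}$. Substituting the value of $J$ proves both assertions. $\square$

## 4. Layout of a grid in the output space

Let $q$ be the $d$th power of an integer greater than one, and set

$$K=q^{k-1},\qquad L=q^{d-k},\qquad N=L^{1/d}.$$

These are integers, and

$$KLN=q^{(d^2-k)/d},\qquad KN=(KLN)^\alpha . \tag{4.1}$$

Divide the cylinder $\mathcal C=\mathbb R^k\times(\mathbb R/K\mathbb Z)^{d-k}$ into cells $Q_i=i+[0,1]^d$, where $i\in\mathbb Z^k\times\mathbb Z_K^{d-k}$. The first $k$ coordinates of $i$ form its *tile* $\tau(i)$, and the others form its *label*. Two cells are *adjacent* if they share a face.

A *layout* assigns to each cell the following objects in $\mathbb R^k$:

* a segment $\Sigma_i=\{a_i+sv_i:0\le s\le L-1\}$, where $\|v_i\|=1$;
* for each of its $2d$ faces, a polygonal path starting at $a_i$.

The paths belonging to the two sides of a face must end at the same point. Let $\Gamma_i$ be the union of $\Sigma_i$ and the paths of cell $i$. The *ambiguity* at $u\in\Gamma_i$ is

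$$A_i(u)=1+\max\{\operatorname{dist}(i,i'):\operatorname{dist}(u,\Gamma_{i'})\le1\}.$$

**LEMMA 4.1.** *There are a constant $\lambda\ge1$, independent of $q$, and a layout with the following properties:*

(a) *Distinct segments $\Sigma_i$ are at distance at least one, and $A_i\le C$ on $\Sigma_i$.*

(b) *Along each path of cell $i$, the arc length integral of $A_i$ is at most $CL\log q$.*

(c) *Every point of $\Gamma_i$ is within $CL$ of $\lambda L\tau(i)$.*

*Proof.* We use the modular Gray code. It maps a number with base-$q$ digits $c_0,\dots,c_{s-1}$, least significant first, to

$$(c_0-c_1,\ \dots,\ c_{s-2}-c_{s-1},\ c_{s-1})\in\mathbb Z_q^s .$$

This is a bijection. Adding one modulo $q^s$ changes exactly one entry of the code, and changes it by one modulo $q$.

*The case $k=1$.* Here $K=1$, so a cell is determined by its tile $\tau$. Take $a_i=L\tau$ and $v_i=1$. The path for the face $x_1=\tau+1$ runs straight to $L(\tau+1)$, and all other paths are constant. Then $A_i\le2$, and (a)–(c) hold.

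*The case $k=2$.* Here $K=q$. Use the Gray code to number the labels by $h=0,\dots,L-1$, so that labels $h$ and $h'$ are at distance at most $|h-h'|$. Give the cell $(\tau,h)$ four *spokes*, joining the center $16L\tau$ to the points

$$16L\tau\pm8Le_j+4he_{3-j},\qquad j=1,2.$$

Let $a_i$ be the midpoint of the $+e_1$ spoke, and let $\Sigma_i$ run outward along that spoke. Every path first goes from $a_i$ to the center. For a face between cells of the same tile, it stops there. For a face between tiles, it continues to the tip of the corresponding spoke, which is also the tip of a spoke of the adjacent cell. Thus (c) holds with $\lambda=16$.

For $u\in\mathbb R^2$, consider the larger and the smaller of $\operatorname{dist}(u_1,16L\mathbb Z)$ and $\operatorname{dist}(u_2,16L\mathbb Z)$. Both are $1$-Lipschitz functions of $u$. At the fraction $t$ along a spoke with label $h$, they equal $8Lt$ and $4ht$. If a spoke point with parameters $(t',h')$ lies within distance one, then $8L|t-t'|\le1$ and $4|ht-h't'|\le1$. Hence

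$$t\,|h-h'|\le3/8 .$$

The two tiles differ by at most one in each coordinate, so $A_i\le C\min\{L,1/t\}$. Integrating over at most two spokes gives (b). On $\Sigma_i$ we have $t\ge1/2$, which forces $h=h'$. Segments with the same label in different tiles are at least $15L$ apart. This proves (a).

*The case $k\ge3$.* Write each of the $d-k$ components of a label in the Gray code with $k-1$ entries. For $j<k$, let $h_j\in\{0,\dots,L-1\}$ have the $j$th entries of these codes as its base-$q$ digits. This identifies the labels with the vectors $(h_1,\dots,h_{k-1})$, and adjacent labels differ in exactly one $h_j$. Choose $h_k\in\{0,\dots,L-1\}$ so that $h_1+\dots+h_k\equiv0\pmod L$. The *node* of the cell is

$$b(i)=L\tau(i)+(h_1,\dots,h_k).$$

Given $b\in L\tau+\{0,\dots,L-1\}^k$ and $j\le k$, exactly one cell of tile $\tau$ has a node that agrees with $b$ outside coordinate $j$. We say that this cell *owns* the *port* $(b,j)$, which is placed at

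$$b+o_j,\qquad o_j=\big((j+1)^{-1},(j+1)^{-2},\dots,(j+1)^{-k}\big).$$

We use two kinds of *pieces*. A *wire piece* is the closed unit segment in direction $e_j$ centered at a port $(b,j)$. A *link* is the segment between two ports $(b,j)$ and $(b,j')$. The wire pieces in direction $j$ owned by one cell form a segment of length $L$, called its $j$-wire.

Two pieces can meet only if they share a port or are consecutive wire pieces on one line. To verify this, there are three cases.

1. Wires in different directions $j$ and $j'$ are disjoint, since their values in any third coordinate differ modulo one.
2. The link between $(b,j)$ and $(b,j')$ lies in $b+(0,1)^k$. A wire line in direction $j''$ enters this cube only if it passes through the port $(b,j'')$. If $j''\in\{j,j'\}$, it meets the link only at that port. Otherwise it misses the link. Indeed, after coordinate $j''$ is deleted, the points $o_j,o_{j'},o_{j''}$ are not collinear, because in any two remaining coordinates they lie on a strictly convex curve.
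3. Links at different lattice points lie in disjoint cubes. Links at the same lattice point with no common port are disjoint, since the $o_j$ are linearly independent by Vandermonde's formula.

The family of pieces is periodic and locally finite. Hence disjoint pieces are more than $1/\lambda$ apart, for some $\lambda\ge1$ depending only on $k$.

Let $\Sigma_i$ join the first and last ports of the $1$-wire of cell $i$. From its endpoint $a_i$, any wire of the cell can be reached by following the $1$-wire and then a link at $b(i)$. If two cells are adjacent in a direction $j\le k$, their $j$-wires have a common end, and both paths stop there. If $i$ and $i'$ are adjacent within a tile, their nodes differ only in one coordinate $j<k$ and in coordinate $k$. Obtain $b$ from $b(i)$ by substituting the $j$th coordinate of $b(i')$. Then $i$ owns $(b,j)$ and $i'$ owns $(b,k)$, and the paths meet at the midpoint of the link between these ports.

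All paths have length at most $CL$. Every port of a piece used by cell $i$ is owned by $i$ or by an adjacent cell, and consecutive wire pieces have equal or adjacent owners. Therefore $\operatorname{dist}(\Gamma_i,\Gamma_{i'})\le1/\lambda$ implies $\operatorname{dist}(i,i')\le3$. Dilate the configuration by $\lambda$, and shorten each $\Sigma_i$ to length $L-1$, keeping the endpoint $a_i$. Then $A_i\le4$, and (a)–(c) follow. $\square$

## 5. Construction of the filter

Most of each cell will be encoded on its segment $\Sigma_i$. The paths are traversed only in thin layers along the faces.

**LEMMA 5.1.** *There are a locally Lipschitz $f:\mathcal C\to\mathbb R^k$ and a Borel $g:\mathbb R^k\to\mathcal C$ such that, for every cell,*

$$\int_{Q_i}\|Df\|^2\le C(LN\log q)^2, \tag{5.1}$$

$$\int_{Q_i}\operatorname{dist}\big(x,g(f(x)+w)\big)^2dx\le CN^{-2}\quad\text{whenever }\|w\|<\tfrac12 . \tag{5.2}$$

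*In addition, for all $x$ and $w$,*

$$\operatorname{dist}\big(x,g(f(x)+w)\big)\le C(K+\|w\|). \tag{5.3}$$

*Proof.* Divide each cell into $N^d=L$ subcubes. Give the subcube in position $(s_1,\dots,s_d)\in\{0,\dots,N-1\}^d$ the *codeword* $a_i+(\sum_jN^{j-1}s_j)v_i$. By Lemma 4.1(a), distinct codewords are at distance at least one.

If $y$ is at distance less than $1/2$ from a codeword, let $g(y)$ be the center of its subcube. Otherwise, let $g(y)$ be the center of a cell $i'$ for which $\Gamma_{i'}$ is nearest to $y$, with ties broken by a fixed ordering. If $u\in\Gamma_i$ and $\|w\|<1/2$, the set $\Gamma_{i'}$ of the cell selected for $u+w$ is within distance one of $u$. Thus

$$\operatorname{dist}(x,g(u+w))\le CA_i(u)\qquad\text{for }x\in Q_i . \tag{5.4}$$

Let $\Lambda=CL\log q$ be the bound in Lemma 4.1(b). Traverse each path backward, from its end to $a_i$, with speed $\Lambda A_i$. The time required is $\Lambda^{-1}\int ds/A_i\le1$. Remain at $a_i$ afterward. The resulting Lipschitz map $\pi:[0,1]\to\Gamma_i$ satisfies

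$$\int_0^1\|\pi'\|^2=\Lambda\int A_i\,ds\le\Lambda^2,\qquad\int_0^1A_i(\pi)^2\le\frac1\Lambda\int A_i\,ds+C\le C. \tag{5.5}$$

Put $\epsilon=N^{-2}$, and let $\xi=x-i\in[0,1]^d$ be the local coordinate in $Q_i$. Obtain a continuous function $\psi:[0,1]\to[0,N-1]$ from $\min\{\lfloor Nt\rfloor,N-1\}$ by replacing each jump by a linear ramp of length $N^{-3}$. Define

$$\Psi(\xi)=\sum_{j=1}^dN^{j-1}\psi(\xi_j),\qquad\chi(t)=\min\{1,\max\{0,t-1\}\}.$$

Let $t_1\le t_2$ be the two smallest of the $d$ numbers $\min\{\xi_j,1-\xi_j\}$, and let $t_*=\min\{\epsilon,t_2\}$. Where $t_2>0$, set

$$f_0(x)=\begin{cases}\pi(t_1/t_*)&\text{if }t_1<t_*,\\ a_i+\chi(t_1/\epsilon)\Psi(\xi)v_i&\text{otherwise.}\end{cases}$$

In the first line, $\pi$ is the path of the nearest face, which is unique. Both formulas give $a_i$ when $t_1=t_*$, and the two sides of a face agree when $t_1=0$. Hence $f_0$ is locally Lipschitz on $\{t_2>0\}$. Finally, define

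$$\bar f(x)=\lambda L(x_1,\dots,x_k),\qquad f=\bar f+\chi(Kt_2/\epsilon)\,(f_0-\bar f),$$

with $f=\bar f$ where $t_2=0$. This map is locally Lipschitz on $\mathcal C$.

By Lemma 4.1(c), $\|f_0-\bar f\|\le CL$. Consequently, for $x\in Q_i$, the point $f(x)+w$ is within $CL+\|w\|$ of $\Gamma_i$. Another application of (c) shows that the tile selected by $g$ is within $C(1+\|w\|)$ of $\tau(i)$. The periodic factor of $\mathcal C$ has diameter at most $CK$, so (5.3) holds.

We turn to (5.1). The set $S=\{t_2\le2\epsilon/K\}\subset Q_i$ has measure at most $C(\epsilon/K)^2$. Hence $D\bar f$ and the derivative of the final cutoff contribute at most $CL^2$. It remains to integrate $\|Df_0\|^2$ over $\{t_2\ge\epsilon/K\}$.

Where the second formula for $f_0$ applies, $\|Df_0\|\le CL/\epsilon$, and $Df_0$ vanishes outside a set of measure $C\epsilon$. This contributes at most $CL^2N^2$. In the layer along the face $\xi_j=0$, we have $t_1=\xi_j$, while $t_2$ and $t_*$ depend only on the other coordinates $\xi'$. Also $\|\nabla(t_1/t_*)\|\le2/t_*$. By (5.5), the layer contributes at most

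$$4\Lambda^2\int_{t_2\ge\epsilon/K}\frac{d\xi'}{t_*}\le C\Lambda^2\Big(\frac1\epsilon+\log\frac K\epsilon\Big)\le C\Lambda^2N^2 .$$

The other faces are treated in the same way. This proves (5.1).

For (5.2), the set $S$ contributes at most $CK^2|S|\le C\epsilon^2$, by (5.3). Outside $S$ we have $f=f_0$. The layers $t_1<t_*$ contribute at most $C\epsilon$, by (5.4) and (5.5). On the rest of the cell, $f(x)\in\Sigma_i$, so the distance is at most $C$. Moreover, except on a set of measure $C\epsilon$, $f(x)$ is the codeword of the subcube containing $x$, and the distance is at most $\sqrt d/N$. Adding these contributions gives (5.2). $\square$

The map $g$ recovers the last $d-k$ coordinates only modulo $K$. A rough estimate of these coordinates removes the ambiguity.

**LEMMA 5.2.** *Let $T=C_0\sqrt{\log q}$, where $C_0$ is a sufficiently large constant, and let $M>0$. Suppose that $x\in\mathbb R^d$ and $w_1\in\mathbb R^k$ are independent and standard normal. Suppose also that we observe $y_1=Tf(Mx)+w_1$, together with variables $u_j$, $k<j\le d$, such that $u_j-Mx_j$ is normal with mean zero and variance $K^2/T^2$. Then the power of $x\mapsto Tf(Mx)$ and the mean-square error of a suitable estimate of $x$ are at most*

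$$C(1+1/M)^d(TMLN\log q)^2\quad\text{and}\quad C(1+1/M)^d(MN)^{-2},$$

*respectively.*

*Proof.* The suprema of the density of $Mx$ on the unit lattice cubes of $\mathbb R^d$ have sum at most $C(1+1/M)^d$. Thus (5.1) gives the power bound.

Lift $g(y_1/T)$ to $\mathbb R^d$ by choosing, in each periodic coordinate, a representative nearest to $u_j$. Use the lift as an estimate of $Mx$. Consider the event that $\|w_1\|<T/2$ and $|u_j-Mx_j|\le K/4$ for all $j>k$. On this event, the error in a periodic coordinate is at most three times the corresponding distance on the circle. Indeed, if that distance is less than $K/4$, the lift is the representative nearest to $Mx_j$, and in any case the error is at most $3K/4$. By (5.2), the event contributes at most $C(1+1/M)^dN^{-2}$ to the mean-square error.

The complement has probability at most $Ce^{-cT^2}$. By (5.3) and the choice of the lift, the fourth moment of the error is at most $CK^4$. The Cauchy–Schwarz inequality bounds the contribution of the complement by $CK^2e^{-cT^2/2}$, which is at most $CN^{-2}$ for large $C_0$. Dividing the estimate by $M$ completes the proof. $\square$

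## 6. Optimal error for large power

Recall that $\alpha$ is given by (1.3).

**THEOREM 6.1.** *In case (I), $\Delta_{\rm lin}(P)\ge c$ for every $P$, while*

$$c\,P^{-\alpha}\le\Delta(P)\le C\,P^{-\alpha}(\log P)^{d+3}$$

*for all sufficiently large $P$.*

*Proof.* For a linear filter, the best estimate of $\mathbf Bz$ is linear in $y$, so it lies in a fixed subspace of dimension at most $m<r$. Its error is therefore at least the $r$th largest eigenvalue of $\mathbf{BRB}^*$, which is positive.

The lower bound for $\Delta$ is Lemma 3.2. For the upper bound, apply Lemma 5.2 to the normalized problem with $M=K/T$ and $u_j=0$. Since $(1+1/M)^d\le C(\log q)^{d/2}$, the power and the error are at most

$$C(KLN)^2(\log q)^{2+d/2}\quad\text{and}\quad C(KN)^{-2}(\log q)^{1+d/2}.$$

Take the largest admissible $q$ for which the first bound does not exceed $P$. Consecutive admissible values have ratio at most $2^d$. Hence $\log q\le C\log P$ and

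$$(KLN)^2\ge cP(\log P)^{-2-d/2}.$$

The result follows from (4.1), since $\alpha<1$. $\square$

**THEOREM 6.2.** *In case (II), for each $\omega\ge2$ and all $P$ sufficiently large in terms of $\omega$,*

$$c\,\frac{\omega^{1-\alpha}}P\le\Delta(P)\le C\,\frac{\omega^{1-\alpha}(\log\omega)^3}P,\qquad c\,\frac\omega P\le\Delta_{\rm lin}(P)\le C\,\frac\omega P .$$

*The constants do not depend on $\omega$.*

*Proof.* The lower bound for $\Delta$ is Lemma 3.2. For the upper bound, take the smallest admissible $q$ with $KLN\ge\sqrt\omega$. Then $KLN\le C\sqrt\omega$ and $\log q\le C\log\omega$. Given $a>0$, set $M=Ka/(T\sqrt\omega)$, and in (3.1) use

$$f_1(x)=Tf(Mx),\qquad f_2(x)=a\,(x_{k+1},\dots,x_d,0,\dots,0).$$

The variables $u_j=(M/a)(y_2)_{j-k}$ satisfy the hypothesis of Lemma 5.2. When $a$ is large, $M\ge1$, and the total power is at most $Ca^2(\log\omega)^2$. By (4.1), the error is at most

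$$\frac C{(MN)^2}=\frac{CT^2\omega}{a^2(KN)^2}\le\frac{C\,\omega^{1-\alpha}\log\omega}{a^2}.$$

Choosing $a^2=cP/(\log\omega)^2$ gives the stated bound.

Now let $\mathbf P$ be a feasible linear filter, and put $\mathbf Z=\mathbf R^{-1}+\mathbf P^*\mathbf C_w^{-1}\mathbf P$. Since $p<r$, the range of $\mathbf B^*$ contains a unit vector $v$ for which $\mathbf Pv$ is orthogonal to the eigenspace of $\mathbf C_w$ with eigenvalue $1$. The matrix $\mathbf Z^{-1}-vv^*/(v^*\mathbf Zv)$ is positive semidefinite. For $P\ge\omega$, it follows that

$$\operatorname{tr}(\mathbf{BZ}^{-1}\mathbf B^*)\ge\frac{\|\mathbf Bv\|^2}{v^*\mathbf R^{-1}v+P/\omega}\ge c\,\frac\omega P .$$

Conversely, express $\mathbf Bz$ in an orthonormal basis of the range of $\mathbf B$, multiply its $r$ coordinates by $c\sqrt P$, and send them on $r$ outputs. This linear filter is feasible and has error at most $C\omega/P$. $\square$

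## 7. Conclusions

For Gaussian data, the effect of restricting the filter in [6] to be linear depends on the number of low-noise outputs. If the smallest noise eigenvalue has multiplicity at least the rank of $\mathbf H$, nothing is lost. In cases (I) and (II), there are too few such outputs, and the large-power gain from nonlinearity is governed by the exponent $k(d-1)/(d^2-k)$.

The exponent has two sources. Accuracy $\epsilon$ forces the output to spread over a region of diameter $t\ge c\,\epsilon^{-d/k}$. A separating surface of that size contains only about $t^{k-1}$ distinguishable outputs, which must represent a $(d-1)$-dimensional set of signals. The filter must therefore cross such surfaces quickly, and this consumes gain.

We have not determined whether the logarithmic factors in Theorems 6.1 and 6.2 can be removed. When $m\ge r$, the dependence of the large-power error on a general noise spectrum also remains open.
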